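\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gen}{\mathrm{Gen}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Stability Horizon of Gradient Descent\\ under Pointwise Weak Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine for how long gradient descent remains stable when the Hessian of the empirical risk is bounded from below only at the iterates. With $N$ samples and step sizes summing to $T$, Richards and Rabbat obtained the convex generalisation rate $T/N$ in this setting, under a condition that forces $T=O(N^{2/5})$. We extend the rate up to an explicit horizon $T^\star$ and prove that this horizon is exact, including its leading constant. For an $L$-Lipschitz loss with $\rho$-Lipschitz Hessian, and no negative curvature at the iterates, $T^\star\sim\pi\sqrt{N/(2\rho L)}$. The worst-case generalisation error is then $\Theta(N^{-1/2})$ at time $(1-\gamma)T^\star$ and $\Omega(1)$ at time $(1+\gamma)T^\star$, for every fixed $\gamma\in(0,1)$. A constant factor later it is of order $T$, the largest order possible. A bounded fourth derivative moves the horizon to order $N^{2/3}$, again with an exact constant, and further smoothness does not improve this order. Finally, we prove the rate $T/N$ for stochastic gradient descent, a case that was left open, with no condition on the sample size.
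\end{abstract}

\section{Introduction}
Models in machine learning are commonly fitted by running gradient descent on the average loss over a training sample. The sum $T$ of the step sizes, which we call the \emph{training time}, then acts as a regularisation parameter. Longer training lowers the empirical risk, but it also lets the model depend more strongly on individual observations. To choose $T$ one needs to know how fast the gap between the population and empirical risks can grow.

Algorithmic stability \cite{BE} answers this question for smooth convex losses: with $N$ observations the expected gap is $O(T/N)$ \cite{HRS,CJY}. Without convexity the same argument loses a factor exponential in $T$. Richards and Rabbat \cite{RR} showed that the convex rate survives under \emph{pointwise weak convexity}, which asks that the negative eigenvalues of the empirical risk's Hessian be small at the points the algorithm visits. These are the eigenvalues that one can measure during training. Their theorem, however, also needs the sample to be large compared with the training time, and no step size schedule meets this requirement beyond $T=O(N^{2/5})$. That falls short of the time $T\asymp\sqrt N$ at which optimisation and generalisation errors usually balance. They also left the case of stochastic gradients open. It is therefore natural to ask whether a restriction on the training time is needed at all and, if so, what the right one is.

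In this work we show that a restriction is needed and we identify it. Two runs on neighbouring samples can lie on opposite sides of a ridge while neither of them sees negative curvature. The further apart they are, the steeper the ridge between them can be. This feedback is described by a scalar differential equation that blows up at a finite time $T^\star$. Gradient descent is stable before $T^\star$, and it can lose stability immediately afterwards. Our contributions are as follows. The rates are quoted for the case of no negative curvature at the iterates, and the theorems treat general eigenvalue bounds.

\begin{itemize}[leftmargin=*]
\item \textbf{Generalisation Error Bound up to the Horizon.} Under the assumptions of \cite{RR}, the rate $T/N$ holds up to any fixed fraction of $T^\star\sim\pi\sqrt{N/(2\rho L)}$. With a bounded fourth derivative the horizon has order $N^{2/3}$. The bound implies Theorem 1 of \cite{RR} (Theorem \ref{thm:upper}).
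\item \textbf{Matching Lower Bounds.} Both horizons are exact to leading order, for every step size schedule and already in dimension two. The order $N^{2/3}$ cannot be improved even for analytic losses (Theorem \ref{thm:exact}). A constant factor past the horizon, the gap can be of order $T$ on every sample (Theorem \ref{thm:memo}).
\item \textbf{Stochastic Gradient Descent.} The rate $T/N$ holds for stochastic gradient descent when only the empirical risk, and not the individual losses, is weakly convex at the iterates. The step size condition does not involve $N$, so any number of passes is allowed (Theorem \ref{thm:sgd}).
\end{itemize}

Section \ref{sec:upper} gives the setting and the upper bound, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:sgd} the result for stochastic gradients. Complete proofs are in the appendices.

\subsection{Related Work}
We describe the closest results and the ideas that we borrow from them.

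\textbf{Stability without Convexity.} For general smooth losses, stability bounds require step sizes of order $1/s$ at step $s$ \cite{HRS,KL}, and their tightness is studied in \cite{Zhang}. Globally weakly convex losses are treated in \cite{RR,Lei}. Most work following \cite{RR} concerns wide neural networks. Richards and Kuzborskij \cite{RK} control a gradient step through the Hessian averaged over the segment between two runs. Lei, Jin and Ying \cite{LJY} feed an estimate of the length of that segment back into the eigenvalue bound, and they handle stochastic gradients using the curvature of the individual losses. We use both the averaged Hessian and this feedback. Smaller widths and deeper networks are covered in \cite{TT,Wang,TTM}. In these papers the form of the network supplies the curvature bound between the two runs. For a general loss whose curvature is known only at the iterates, Theorem 1 of \cite{RR} is the best earlier bound that we are aware of.

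\textbf{Lower Bounds for Gradient Methods.} Gradient descent can be unstable \cite{BFGT} and can overfit \cite{AKL,SSK,Livni} on convex losses that are not smooth. The idea of storing the sample in the iterate and reading it back later, which we use in Theorem \ref{thm:memo}, comes from this literature, in particular \cite{SSK}. In our setting higher derivatives are bounded and the Hessian is constrained along every trajectory, so reading the sample back takes time. Our lower bounds measure that time.

\textbf{Products of Random Matrices.} Our moment estimate for stochastic gradients adapts the argument of Huang, Niles-Weed, Tropp and Ward \cite{HNTW}, which rests on an inequality of Ricard and Xu \cite{RX}.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of matrices and multilinear forms, $\succeq$ for the semidefinite order, and $\|X\|_{L_q}=(\E\|X\|^q)^{1/q}$. In asymptotic statements the regularity constants of the loss are fixed. Hidden constants never depend on the sample size, the dimension or the number of iterations.

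\section{Setup and Generalisation Error Bounds}\label{sec:upper}
This section contains the upper bound for gradient descent. Section \ref{sec:setup} fixes the setting, Section \ref{sec:bound} states and discusses the bound, and Section \ref{sec:sketch} outlines its proof.

\subsection{Gradient Descent and Its Stability}\label{sec:setup}
Let $Z_1,\dots,Z_N$ be independent copies of a random variable $Z$, and let $\ell(\omega,z)$ be the loss of a model $\omega\in\R^p$ on an observation $z$. The population and empirical risks are $r(\omega)=\E\,\ell(\omega,Z)$ and $R(\omega)=\frac1N\sum_i\ell(\omega,Z_i)$. From a fixed point $\omega_0$, and with deterministic step sizes $\eta_s\ge0$, gradient descent computes
\[
\omega_{s+1}=\omega_s-\eta_s\nabla R(\omega_s).
\]
Put $T_s=\sum_{j<s}\eta_j$. The algorithm is stopped after $t$ steps, at training time $T=T_t$, and its generalisation error is $\Gen_t=\E[r(\omega_t)-R(\omega_t)]$.

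Let $R^{(i)}$ and $\omega_s^{(i)}$ be the empirical risk and the iterates after $Z_i$ is replaced by an independent copy $Z_i'$. Exchanging $Z_i$ and $Z_i'$ gives, for an $L$-Lipschitz loss, the standard inequality \cite{BE,HRS}
\begin{equation}\label{eq:stab}
|\Gen_t|\le\frac LN\sum_{i=1}^N\E\|\omega_t-\omega_t^{(i)}\|.
\end{equation}
Each run moves a distance of at most $LT$, so $|\Gen_t|\le2L^2T$ always holds.

\subsection{Generalisation Error Bound up to the Horizon}\label{sec:bound}
We consider two levels of regularity, indexed by $\nu\in\{1,2\}$.

\begin{assumption}[Regularity of Order $\nu$]\label{ass:reg}
There are $L,\beta,\rho>0$ such that every $\ell(\cdot,z)$ is $L$-Lipschitz, has a $\beta$-Lipschitz gradient, and has a $\rho$-Lipschitz derivative of order $\nu+1$. We set $\kappa=\rho/4$ if $\nu=1$ and $\kappa=\rho/12$ if $\nu=2$.
\end{assumption}

The case $\nu=1$ is the assumption of \cite{RR}. The case $\nu=2$ amounts to a bounded fourth derivative. It holds, for example, for the logistic loss of a two layer sigmoid network with bounded inputs and a fixed output layer.

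\begin{assumption}[Pointwise Weak Convexity \cite{RR}]\label{ass:pwc}
There are deterministic $\epsilon_s\ge0$ such that, almost surely, $\nabla^2R(\omega_s)\succeq-\epsilon_sI$ for all $0\le s<t$.
\end{assumption}

A resampled data set has the same law as the original one, so the same bound holds almost surely for $\nabla^2R^{(i)}(\omega_s^{(i)})$. For $\epsilon\ge0$ define
\begin{equation}\label{eq:horizon}
f(y)=\frac{2L}N+\Big(\epsilon+\frac\beta N\Big)y+\kappa y^{1+\nu},
\qquad
T^\star=\int_0^\infty\frac{dy}{f(y)}.
\end{equation}
Let $D$ solve $D'=f(D)$ with $D(0)=0$. This solution blows up at time $T^\star$, which we call the \emph{horizon}.

\begin{theorem}[Generalisation Error Bound]\label{thm:upper}
Let Assumptions \ref{ass:reg} and \ref{ass:pwc} hold, and let $\eta_s\beta\le2$ for all $s$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Define
\[
A_s=\sum_{j=0}^{s-1}\eta_j\prod_{k=j+1}^{s-1}\Big(1+\eta_k\Big(\epsilon_k+\frac\beta N\Big)\Big),
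\qquad
Q=\nu\kappa\sum_{s=0}^{t-1}\eta_s\Big(\frac{2LA_s}N\Big)^\nu .
\]
If $Q<1$, then
\[
|\Gen_t|\le\frac{2L^2A_t}{N(1-Q)^{1/\nu}}.
\]
\item If $\epsilon_s\le\epsilon$ for all $s$ and $T<T^\star$, then
\[
|\Gen_t|\le L\,D(T)\le\frac{L}{(\nu\kappa(T^\star-T))^{1/\nu}}.
\]
\end{enumerate}
Each bound also holds almost surely for $L\|\omega_t-\omega_t^{(i)}\|$, for every $i$.
\end{theorem}

We first evaluate the horizon. Substitute $y=y_0x$ in \eqref{eq:horizon}, with $y_0=(2L/(\kappa N))^{1/(1+\nu)}$. When $\epsilon=o(N^{-\nu/(1+\nu)})$ we have $f(y)=\frac{2L}N(1+o(1)x+x^{1+\nu})$, and dominated convergence gives
\begin{equation}\label{eq:values}
T^\star\sim\pi\sqrt{\frac N{2\rho L}}\quad(\nu=1),
\qquad
T^\star\sim\frac{2\pi}{3\sqrt3}\Big(\frac{3N^2}{\rho L^2}\Big)^{1/3}\quad(\nu=2).
\end{equation}
The orders are unchanged when $\epsilon=O(N^{-\nu/(1+\nu)})$. In that range, if $T\le(1-\gamma)T^\star$ for a fixed $\gamma>0$, part (b) gives $D(T)=O(y_0)$. Hence $D'=O(1/N)$ on $[0,T]$ and $|\Gen_t|=O(T/N)$. This rate is optimal, since the linear loss $-Lz\omega$ with a uniform sign $z$ has $\Gen_t=L^2T/N$.

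We next compare with Theorem 1 of \cite{RR}. That result takes $\nu=1$ and a parameter $\alpha\in(0,1]$. Its hypotheses include $\eta_s\beta\le3/2$, $\eta_s<1$ and
\begin{equation}\label{eq:old}
N\ge24\rho L\exp\Big(\sum_{s=1}^t\Big[2\eta_s\Big(\epsilon_s+\frac{4\beta}N\Big)+\eta_s^{1/\alpha}\Big]\Big)\sum_{j=1}^t\eta_j^{1-\frac1{2\alpha}}T_j .
\end{equation}
Since $\eta_j^{1-1/(2\alpha)}\ge\eta_j$, condition \eqref{eq:old} implies $Q\le1/48$. Part (a) then gives $|\Gen_t|\le2.05L^2A_t/N$, while the bound of \cite{RR} is at least $4L^2A_t/N$. The main gain is in the range of validity. For every schedule and every $\alpha$, condition \eqref{eq:old} forces $T=O(N^{2/5})$ (Appendix \ref{app:old}), whereas Theorem \ref{thm:upper} reaches order $N^{1/2}$ under the same assumptions and order $N^{2/3}$ when $\nu=2$.

\begin{remark}[Test Error]
Suppose that $\epsilon=O(N^{-1/2})$ and that the optimisation and approximation errors are $O(1/T)$, as they are for convex losses. For $T=c\sqrt N$ with a small constant $c$, part (a) gives a test error of $O(N^{-1/2})$. Under \eqref{eq:old} the same trade-off gives at best $O(N^{-2/5})$.
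\end{remark}

\subsection{Proof Sketch of Theorem \ref{thm:upper}}\label{sec:sketch}
Let $\delta_s=\|\omega_s-\omega_s^{(i)}\|$. Up to an error of $2\eta_sL/N$, one step multiplies the difference between the runs by $I-\eta_sM$, where $M$ is the Hessian averaged over the segment that joins them. Assumption \ref{ass:pwc} bounds the Hessian at \emph{both} ends of this segment, so we estimate $M$ by the trapezoid rule. The error of that rule is $\kappa\delta_s^\nu$, which leads to
\begin{equation}\label{eq:rec}
\delta_{s+1}\le\delta_s+\eta_s\Big(\frac{2L}N+\Big(\epsilon_s+\frac\beta N\Big)\delta_s+\kappa\delta_s^{1+\nu}\Big).
\end{equation}
This is Euler's scheme for $D'=f(D)$. The trapezoid rule is exact for affine functions, so the third derivative of the loss drops out when a fourth derivative is available. That cancellation is the source of the longer horizon for $\nu=2$. Appendix \ref{app:upper} gives the details.

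\section{Lower Bounds beyond the Horizon}\label{sec:lower}
We now show that the blow-up in Theorem \ref{thm:upper} really occurs. Section \ref{sec:exact} locates the transition exactly, and Section \ref{sec:memo} shows how large the error can become after it.

\subsection{Exactness of the Horizon}\label{sec:exact}
\begin{theorem}[The Horizon Is Exact]\label{thm:exact}
Fix $\nu,L,\beta,\rho$ and $\gamma\in(0,1)$. There is $c>0$, depending only on these, such that for all $N\ge1/c$ and $\epsilon\in[0,c]$ some problem with $p=2$ and $Z$ uniform on $\{-1,1\}$ has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Assumption \ref{ass:reg} holds. For every $t$ and every schedule with $\eta_s\beta\le2$, Assumption \ref{ass:pwc} holds with $\epsilon_s=\epsilon$.
\item For every such schedule with $T\ge(1+\gamma)T^\star$, we have $\Gen_t\ge cT/\sqrt N$. Moreover, there are two samples that differ in one observation and whose final iterates are at least $cT$ apart.
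\item If $\nu=2$, the loss is real analytic, and its derivative of each order $j\ge1$ is bounded on $\R^2$ uniformly in $N$ and $\epsilon$.
\end{enumerate}
\end{theorem}

Take $\nu=1$ and $\epsilon=0$. Between the times $(1-\gamma)T^\star$ and $(1+\gamma)T^\star$, the worst-case generalisation error rises from $\Theta(N^{-1/2})$ to $\Omega(1)$. To leading order, the correct replacement for \eqref{eq:old} is therefore
\[
N>\frac2{\pi^2}\,\rho LT^2 .
\]
For $\nu=2$ the error rises from $\Theta(N^{-1/3})$ to $\Omega(N^{1/6})$. By part (c), bounded derivatives of order five and higher do not extend the horizon beyond order $N^{2/3}$.

The construction, given in Appendix \ref{app:exact}, has one coordinate that follows the sample mean and one that serves as a clock. As the clock advances, a ridge widens between the two runs closest to the origin, almost at the speed that \eqref{eq:rec} allows. The difficulty is that coupling the ridge to the clock creates off-diagonal Hessian entries, which would usually produce a negative eigenvalue. We avoid this with an explicit potential whose Hessian, for $\epsilon=0$, is positive semidefinite jointly in position and ridge width at every point outside the ridge.

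\subsection{Complete Overfitting}\label{sec:memo}
\begin{theorem}[Complete Overfitting]\label{thm:memo}
Fix $\nu,L,\beta,\rho$ and a constant step size $\eta\in(0,2/\beta]$. There are $c,C>0$, depending only on these, with the following property. For all $N\ge C$ and $\epsilon\in[0,c]$, some finite-dimensional problem satisfies Assumption \ref{ass:reg}, satisfies Assumption \ref{ass:pwc} with $\epsilon_s=\epsilon$ for every $t$, and has
\[
r(\omega_t)-R(\omega_t)\ge cT\qquad\text{for every sample, whenever }T\ge CT^\star .
\]
\end{theorem}

The proof is in Appendix \ref{app:memo} and uses a dimension exponential in $N$. The conclusion matches the trivial bound $2L^2T$ up to a constant. Thus, a constant factor past the horizon, pointwise weak convexity improves on the Lipschitz assumption alone by no more than a constant.

The two theorems complement each other. Theorem \ref{thm:exact} gives the exact threshold for the distance between runs whenever $\epsilon\to0$, and its generalisation error is $\Omega(1)$ when $\epsilon=O(N^{-1/2})$. For larger $\epsilon$, Theorem \ref{thm:memo} shows that $T^\star$ is still the threshold for generalisation up to a constant factor.

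\section{Stochastic Gradient Descent}\label{sec:sgd}
This section treats the extension raised in Remark 1 of \cite{RR}. Section \ref{sec:sgdbound} states the bound and Section \ref{sec:sgdsketch} explains the argument.

\subsection{Generalisation Error Bound for Stochastic Gradients}\label{sec:sgdbound}
Let $N\ge2$ and fix a batch size $b\ge1$. The indices $I_{s,k}$ are drawn uniformly from $\{1,\dots,N\}$, independently of each other and of the data, and
\[
\omega_{s+1}=\omega_s-\frac{\eta_s}b\sum_{k=1}^b\nabla\ell(\omega_s,Z_{I_{s,k}}).
\]
Expectations now include the indices. Inequality \eqref{eq:stab} remains valid when both runs use the same indices. Assumption \ref{ass:pwc} refers to these iterates and, as before, to the full empirical risk. Put
\[
\bar\eta=\max_{s<t}\eta_s,\qquad\Gamma=\sum_{s<t}\eta_s\epsilon_s,\qquad V=\frac{2\beta^2}b\sum_{s<t}\eta_s^2 .
\]

\begin{theorem}[Stochastic Gradient Descent]\label{thm:sgd}
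Let Assumption \ref{ass:reg} hold, and let $0<\bar\eta\le2/\beta$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let Assumption \ref{ass:pwc} hold and put $q=\max\{2,\log(bt^2)\}$. Then
\[
\kappa T\Big(2Le^{\Gamma+qV+2}\,\frac{\bar\eta}b\Big)^\nu\le1
\quad\Longrightarrow\quad
|\Gen_t|\le16e^{\Gamma+V}\frac{L^2T}N .
\]
\item Suppose only that the event in Assumption \ref{ass:pwc} has probability at least $1-\zeta$. Put $\Gamma'=\Gamma+2\beta T/N$ and $q=\max\{2,\log(Nt)\}$. Then
\[
\kappa T\Big(2Le^{\Gamma'+qV+2}\Big(\frac{2T}N+\frac{q\bar\eta}b\Big)\Big)^\nu\le1
\quad\Longrightarrow\quad
|\Gen_t|\le8e^{\Gamma'+V}\frac{L^2T}N+4\zeta L^2T .
\]
\end{enumerate}
\end{theorem}

Consider $b=1$ and $\Gamma=O(1)$. For $\nu=1$, the condition in part (a) holds with $\eta_s=c/\sqrt{t\log t}$ for a small constant $c$ and all $t\ge3$. For $\nu=2$ it holds for all large $t$ with $\eta_s=1/(5\beta\sqrt t)$, because its left side is then $O(t^{8/25-1/2})$. In both cases $|\Gen_t|=O(T/N)$, however large $t$ is compared with $N$.

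This is consistent with Section \ref{sec:lower}. Every index sequence has positive probability, so the almost sure assumption constrains many more trajectories than it does for full batches. Part (b) needs the eigenvalue bound only on typical runs. There the restriction $T=O(N^{\nu/(1+\nu)})$ returns, with the same order as in \eqref{eq:values}.

\subsection{Proof Sketch of Theorem \ref{thm:sgd}}\label{sec:sgdsketch}
The obstacle identified in \cite{RR} is that the nonlinear term ties each moment of the deviation to a higher one. We stop the two runs when their distance exceeds $(\kappa T)^{-1/\nu}$. Until then the nonlinear term costs a total factor of $e$, and a moment of logarithmic order shows that stopping is rare. For part (a) we also avoid comparing the two samples directly. We remove the occurrences of index $i$ one at a time, in a Lindeberg-type telescoping sum. Consecutive runs then differ by a single perturbation of size $2\eta_sL/b$, so perturbations never accumulate inside the nonlinear term. Appendix \ref{app:sgd} gives the details.

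\section{Conclusion}
Under pointwise weak convexity, gradient descent is stable up to the blow-up time of a scalar differential equation, and in the worst case no longer. For small negative curvature this time has order $N^{1/2}$ with a Lipschitz Hessian and order $N^{2/3}$ with four or more bounded derivatives. Stochastic gradient descent attains the convex rate under the corresponding assumption, with no condition on the sample size. Some questions remain. We have not determined the exact size of the worst-case error between $T^\star$ and $CT^\star$, nor whether the step size conditions of Theorem \ref{thm:sgd} are necessary. Our lower bounds use unbounded losses, as the assumptions of \cite{RR} permit, and it would be interesting to find the horizon for bounded ones.

\appendix

\section{Proof of the Generalisation Error Bound for Gradient Descent}\label{app:upper}
We first bound the averaged Hessian, then prove Theorem \ref{thm:upper}, and finally justify the comparison with \eqref{eq:old}. We will use the following fact. If $M$ is symmetric, $-\sigma I\preceq M\preceq\beta I$ with $\sigma\ge0$, and $0\le\eta\beta\le2$, then the spectrum of $I-\eta M$ lies in $[-1,1+\eta\sigma]$. Hence
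\begin{equation}\label{eq:spec}
\|I-\eta M\|\le1+\eta\sigma .
\end{equation}

\subsection{The Averaged Hessian}
\begin{lemma}\label{lem:trap}
Let Assumption \ref{ass:reg} hold, and let $G$ be a convex combination of functions $\ell(\cdot,z)$. For $x,y\in\R^p$ put $M=\int_0^1\nabla^2G(y+a(x-y))\,da$. Then $\nabla G(x)-\nabla G(y)=M(x-y)$, $\|M\|\le\beta$, and
\[
M\succeq\tfrac12\big(\nabla^2G(x)+\nabla^2G(y)\big)-\kappa\|x-y\|^\nu I .
\]
\end{lemma}
\begin{proof}
The first two claims are immediate. For a unit vector $v$ let $g(a)=v^\top\nabla^2G(y+a(x-y))v$. Then $g^{(\nu-1)}$ is Lipschitz and $|g^{(\nu)}|\le\rho\|x-y\|^\nu$ almost everywhere. Integration by parts gives
\[
\frac{g(0)+g(1)}2-\int_0^1g(a)\,da=\int_0^1\big(a-\tfrac12\big)g'(a)\,da,
\]
and for $\nu=2$ the right side equals $\int_0^1\frac{a(1-a)}2g''(a)\,da$. The claim follows from $\int_0^1|a-\frac12|\,da=\frac14$ and $\int_0^1\frac{a(1-a)}2\,da=\frac1{12}$.
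\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Fix $i$ and let $G=(R+R^{(i)})/2$. The function $R-G=G-R^{(i)}$ has gradient of norm at most $L/N$ and Hessian of norm at most $\beta/N$. Almost surely, therefore, $\nabla^2G\succeq-(\epsilon_s+\beta/N)I$ at both $\omega_s$ and $\omega_s^{(i)}$. Let $M$ be the matrix of Lemma \ref{lem:trap} for these two points. Then
\[
\delta_{s+1}\le\|I-\eta_sM\|\,\delta_s+\frac{2\eta_sL}N,
\qquad
M\succeq-\Big(\epsilon_s+\frac\beta N+\kappa\delta_s^\nu\Big)I .
\]
Together with \eqref{eq:spec} this proves \eqref{eq:rec}. Note that $\delta_0=0$ and that the right side of \eqref{eq:rec} is increasing in $\delta_s$. By \eqref{eq:stab} it suffices to bound $\delta_t$.

\paragraph{Part (a).} We use a discrete Bihari-type induction. Put $d_s=2LA_s/N$, so that
\[
d_{s+1}=\Big(1+\eta_s\Big(\epsilon_s+\frac\beta N\Big)\Big)d_s+\frac{2\eta_sL}N\ge d_s .
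\]
For $s\le t$ let $m_s=(1-\nu\kappa\sum_{j<s}\eta_jd_j^\nu)^{-1/\nu}\ge1$. Suppose that $\delta_s\le m_sd_s$ for some $s<t$, and write $\xi=\eta_s\kappa m_s^\nu d_s^\nu$. By \eqref{eq:rec},
\[
\delta_{s+1}\le m_sd_{s+1}+\xi m_sd_s\le(1+\xi)m_sd_{s+1}\le(1-\nu\xi)^{-1/\nu}m_sd_{s+1}=m_{s+1}d_{s+1}.
\]
Hence $\delta_t\le m_td_t=(1-Q)^{-1/\nu}d_t$.

\paragraph{Part (b).} Both $f$ and $D$ are increasing. If $\delta_s\le D(T_s)$, then
\[
\delta_{s+1}\le D(T_s)+\eta_sf(D(T_s))\le D(T_s)+\int_{T_s}^{T_{s+1}}f(D(\tau))\,d\tau=D(T_{s+1}).
\]
Thus $\delta_t\le D(T)$. Finally, $T^\star-T=\int_{D(T)}^\infty dy/f(y)\le1/(\nu\kappa D(T)^\nu)$. \qed

\subsection{The Range of Condition \eqref{eq:old}}\label{app:old}
Let $T\ge2$ and omit any zero steps. Put $y_j=\eta_j^{1/\alpha}$, $Y=\sum_{j=1}^ty_j$ and $W=\sum_{j=1}^t\eta_jT_j$. Since $\eta_j<1$, we have $W\ge(T^2-T)/2\ge T^2/4$ and $\sum_j\eta_jT_jy_j\le TY$. Jensen's inequality with weights $\eta_jT_j/W$ gives
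\[
\sum_{j=1}^t\eta_jT_jy_j^{-1/2}\ge W^{3/2}(TY)^{-1/2}.
\]
As $e^Y\ge\sqrt Y$, condition \eqref{eq:old} implies $N\ge24\rho LW^{3/2}T^{-1/2}\ge3\rho LT^{5/2}$.

\section{Proofs of the Lower Bounds}
Appendix \ref{app:exact} gives the planar construction and Appendix \ref{app:memo} the high-dimensional one. Both start from $\omega_0=0$.

\subsection{Proof of Theorem \ref{thm:exact}}\label{app:exact}
\paragraph{The loss.} Put $\theta=\gamma/30$, $a=(1-\theta)L$ and $v=\theta L/2$. Let $\lambda\in(0,1)$ be a small length scale, to be fixed independently of $N$ and $\epsilon$. Define
\[
k(x)=(1-3\theta)\frac{\rho\lambda^\nu}\nu\,e^{-|x/\lambda|^\nu},
\]
and let $K$ be the even function with $K''=k$ and $K(0)=0$. Assume that $N\ge1/\lambda$ and $\epsilon\le\theta k(0)$. The potential describing a ridge of half-width $h$ is
\[
\Psi(x,h)=\frac{K((1-\theta)h+\theta x)+K((1-\theta)h-\theta x)}{2\theta^2}-\Big(1+\frac\epsilon{k(0)}\Big)K(x).
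\]
It is even in $x$. The outward force at the edge of the ridge is
\[
F(h)=-\partial_x\Psi(h,h)=\Big(1+\frac\epsilon{k(0)}\Big)K'(h)-\frac{K'(h)-K'((1-2\theta)h)}{2\theta}.
\]
This function is bounded and Lipschitz, $F(0)=0$, and
\begin{equation}\label{eq:Fprime}
F'(h)=\frac{1-2\theta}{2\theta}\big(k((1-2\theta)h)-k(h)\big)+\epsilon\frac{k(h)}{k(0)}\ge0 .
\end{equation}
Let $H:\R\to\R$ be the solution of
\begin{equation}\label{eq:H}
vH'=(1-\theta)\Big(\frac aN+F(H)\Big),\qquad H(0)=0 .
\end{equation}
We have $H'(0)>0$ and $H''=(1-\theta)F'(H)H'/v$, so $H'>0$ and $H''\ge0$ everywhere. Let $\iota=1$ if $N$ is even and $\iota=0$ otherwise. For $\omega=(x,u)\in\R^2$ and $z\in\{-1,1\}$ set
\[
\ell(\omega,z)=-a\Big(z+\frac\iota N\Big)x-vu+\Psi(x,H(u)).
\]

\paragraph{Regularity.} In this paragraph $O(\cdot)$ hides constants that depend only on $\theta,L,\beta,\rho$. For $\nu=1$, the bounds on the highest derivatives hold almost everywhere. This suffices because the Hessian of $\ell$ is locally Lipschitz.

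By scaling, $|K^{(j)}|=O(\lambda^{\nu+2-j})$ for $1\le j\le\nu+2$, and direct differentiation gives $|K^{(\nu+2)}|\le(1-3\theta)\rho$. So the partial derivatives of $\Psi$ of orders $1,\dots,\nu+1$ are $O(\lambda)$, those of order $\nu+2$ are $O(1)$, and
\[
|\partial_x^{\nu+2}\Psi|\le(\theta^\nu+1+\theta)(1-3\theta)\rho\le(1-\theta)\rho .
\]
Likewise $F=O(\lambda)$, and $F',\dots,F^{(\nu+1)}$ are $O(1)$. By \eqref{eq:H}, $H'=O(\lambda)$. Every term obtained by differentiating \eqref{eq:H} contains a lower derivative of $H$ as a factor, so $H'',\dots,H^{(\nu+2)}$ are $O(\lambda)$ as well.

By the chain rule, all partial derivatives of $\Psi(x,H(u))$ of orders $1,\dots,\nu+2$, other than $\partial_x^{\nu+2}$, are $O(\lambda)$. Therefore
\[
\|\nabla\ell\|\le(1-\theta/2)L+O(\lambda),\qquad
\|\nabla^2\ell\|=O(\lambda),\qquad
\|\nabla^{\nu+2}\ell\|\le(1-\theta)\rho+O(\lambda).
\]
We now fix $\lambda\le L/\beta$ so small that Assumption \ref{ass:reg} holds and, everywhere,
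\begin{equation}\label{eq:small}
|\partial_x^2\Psi|\le\beta/2,\qquad|H'\,\partial_h\Psi|\le\theta v,\qquad F'\le\theta\beta/2 .
\end{equation}
For $\nu=2$ the function $K$ is analytic and each of its derivatives is bounded. The same then holds for $\Psi$, $F$ and $H$, with bounds independent of $N$ and $\epsilon$. This proves part (c).

\paragraph{The Hessian outside the ridge.} Let $u\ge0$, $h=H(u)$ and $|x|\ge h$. Since $K'$ is odd and increasing,
\begin{equation}\label{eq:Psih}
\partial_h\Psi(x,h)=\frac{1-\theta}{2\theta^2}\big(K'(\theta x+(1-\theta)h)-K'(\theta x-(1-\theta)h)\big)\ge0 .
\end{equation}
The second derivative of $\ell(\cdot,z)$ at $(x,u)$ in a direction $(\xi,\sigma)$ equals
\[
\frac1{2\theta^2}\sum_\pm k\big((1-\theta)h\pm\theta x\big)\big((1-\theta)H'\sigma\pm\theta\xi\big)^2
-\Big(1+\frac\epsilon{k(0)}\Big)k(x)\xi^2+\partial_h\Psi\,H''\sigma^2 .
\]
The last term is non-negative. As $|(1-\theta)h\pm\theta x|\le|x|$, both values of $k$ in the sum are at least $k(x)$. The two squares add up to at least $2\theta^2\xi^2$. The whole expression is thus at least $-\epsilon\xi^2k(x)/k(0)$, and so
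\begin{equation}\label{eq:cone}
\nabla^2\ell((x,u),z)\succeq-\epsilon I\qquad\text{whenever }u\ge0\text{ and }|x|\ge H(u).
\end{equation}

\paragraph{Every run stays outside the ridge.} Let $\bar z$ be the sample mean and $m=\bar z+\iota/N$. The integer $Nm$ is odd, so $|m|\ge1/N$. Writing $\omega_s=(x_s,u_s)$ and $h_s=H(u_s)$, the updates are
\[
x_{s+1}=x_s+\eta_s\big(am-\partial_x\Psi(x_s,h_s)\big),\qquad
u_{s+1}=u_s+\eta_s\big(v-H'(u_s)\partial_h\Psi(x_s,h_s)\big).
\]
We claim that for all $s$,
\begin{equation}\label{eq:inv}
u_s\ge(1-\theta)vT_s\qquad\text{and}\qquad\operatorname{sign}(m)\,x_s\ge h_s .
\end{equation}
Since $\Psi$ is even in $x$, we may assume $m\ge1/N$. The claim holds for $s=0$. Suppose it holds at step $s$. By \eqref{eq:small} and \eqref{eq:Psih},
\[
(1-\theta)v\eta_s\le u_{s+1}-u_s\le v\eta_s ,
\]
which gives the first inequality at step $s+1$. The map $x\mapsto x-\eta_s\partial_x\Psi(x,h_s)$ is non-decreasing by \eqref{eq:small}, so
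\[
x_{s+1}\ge h_s+\eta_s\Big(\frac aN+F(h_s)\Big).
\]
Also $(\log H')'\le\theta\beta/(2v)$ by \eqref{eq:small}. Hence $H'\le e^\theta H'(u_s)$ on $[u_s,u_s+v\eta_s]$, and \eqref{eq:H} gives
\[
h_{s+1}\le h_s+\eta_se^\theta(1-\theta)\Big(\frac aN+F(h_s)\Big)\le x_{s+1}.
\]
This proves \eqref{eq:inv}. Together with \eqref{eq:cone} it proves part (a).

\paragraph{Growth of the ridge.} Let $0\le h\le\theta\lambda$. On $(0,\theta\lambda]$ we have $k(x)\ge(1-\theta)k(0)$ and $-k'(x)\ge(1-3\theta)(1-\theta)\rho x^{\nu-1}$. By \eqref{eq:Fprime},
\[
F'(h)\ge(1-2\theta)^2(1-3\theta)(1-\theta)\rho h^\nu+(1-\theta)\epsilon\ge(1-8\theta)(\rho h^\nu+\epsilon).
\]
Since $\beta h\le\theta L$, we also have $a\ge(1-2\theta)(L+\beta h)$. Integrating $F'$ and using $2^\nu\kappa=\rho/(1+\nu)$, we obtain
\[
\frac aN+F(h)\ge(1-8\theta)\Big(\frac LN+\Big(\epsilon+\frac\beta N\Big)h+\frac{\rho h^{1+\nu}}{1+\nu}\Big)=(1-8\theta)\frac{f(2h)}2 .
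\]
Put $Y(\tau)=2H((1-\theta)v\tau)$. By \eqref{eq:H}, $Y'\ge(1-10\theta)f(Y)$ as long as $Y\le2\theta\lambda$. So $Y$ reaches $2\theta\lambda$ no later than
\[
\frac{T^\star}{1-10\theta}\le\Big(1+\frac\gamma2\Big)T^\star .
\]
As $Y$ is convex, from then on $Y'\ge c_0:=\frac23\kappa(2\theta\lambda)^{1+\nu}$. If $T\ge(1+\gamma)T^\star$, then $T-(1+\gamma/2)T^\star\ge\gamma T/4$, and \eqref{eq:inv} gives, for every sample,
\[
\operatorname{sign}(m)\,x_t\ge Y(T)/2\ge c_0\gamma T/8 .
\]

\paragraph{The generalisation error.} Changing one observation turns a sample with $m=1/N$ into one with $m=-1/N$. Their final iterates are at least $c_0\gamma T/4$ apart. Next, $r(\omega)-R(\omega)=a\bar zx$, and $\bar z$ is either zero or has the sign of $m$. H\"older's inequality gives $\E|\bar z|\ge(\E\bar z^2)^{3/2}(\E\bar z^4)^{-1/2}\ge1/\sqrt{3N}$. Therefore
\[
\Gen_t=a\,\E\big[|\bar z|\,|x_t|\big]\ge\frac{ac_0\gamma T}{8\sqrt{3N}}.
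\]
The theorem follows with $c=\min\{\lambda,\ \theta k(0),\ c_0\gamma/4,\ ac_0\gamma/14\}$. \qed

\subsection{Proof of Theorem \ref{thm:memo}}\label{app:memo}
\paragraph{The intended trajectories.} Let $Z$ be uniform on $\{1,\dots,2N\}$, and let $\mathcal M\subset\R^{2N}$ be the finite set of empirical distributions of samples of size $N$. Distinct elements of $\mathcal M$ are at least $\sqrt2/N$ apart. The parameter is $\omega=(x,y,u)\in\R^{2N}\times\R^{\mathcal M}\times\R$, and $e_\mu$ denotes the coordinate vector of $\R^{\mathcal M}$ indexed by $\mu$. For a small constant $a\in(0,1]$ and $\epsilon\le a$, define $h_0=0$ and
\begin{equation}\label{eq:hs}
\varrho_s=\frac12\min\Big\{1,\ a\eta,\ \max\Big\{\frac{aT_s}N,h_s\Big\}\Big\},
\qquad
h_{s+1}=h_s+\eta\Big(a\varrho_s^{1+\nu}+\frac{\epsilon h_s}{\sqrt{1+h_s^2}}\Big).
\end{equation}
Put $\omega_{s,\mu}=(aT_s\mu,\ h_se_\mu,\ aT_s)$. The open balls with centres $\omega_{s,\mu}$ and radii $\varrho_s$, for $s\ge1$ and $\mu\in\mathcal M$, are pairwise disjoint. Indeed, centres with different $s$ are at least $a\eta$ apart, and distinct centres with the same $s$ are at least $\max\{aT_s/N,h_s\}$ apart.

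\paragraph{The loss.} Fix a smooth function $\chi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[\frac12,\infty)$. Define
\[
B(\omega)=\sum_{s\ge1}\sum_{\mu\in\mathcal M}\varrho_s^{1+\nu}(y_\mu-h_s)\,\chi\Big(\frac{\|\omega-\omega_{s,\mu}\|^2}{\varrho_s^2}\Big),
\qquad
\phi(y)=\sqrt{1+\|y\|^2}.
\]
The sum is locally finite and its terms have disjoint supports. By scaling, the $j$th derivative of a term has norm at most $C_j\varrho_s^{\nu+2-j}$, where $C_j$ does not depend on the dimension. So the derivatives of $B$ of orders $1,\dots,\nu+2$ are bounded by absolute constants. The same is true of $\phi$, and $0\preceq\nabla^2\phi\preceq I$.

Let $\Pi_z$ be the projection of $\R^{\mathcal M}$ onto the coordinates $\mu$ with $\mu_z=0$, and set
\[
\ell(\omega,z)=a\big(\phi(\Pi_zy)-x_z-u-B(\omega)\big)-\epsilon\,\phi(y).
\]
We fix $a$ small enough, in terms of $L,\beta,\rho$, that Assumption \ref{ass:reg} holds.

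Consider a sample with empirical distribution $\mu$. For each of its observations $z$ we have $\Pi_ze_\mu=0$, so the convex term $\phi(\Pi_zy)$ has zero gradient at $\omega_{s,\mu}$. Near that point $B$ is affine, with gradient $(0,\varrho_s^{1+\nu}e_\mu,0)$. This includes $s=0$, where $\varrho_0=0$. Hence
\[
-\nabla R(\omega_{s,\mu})=\Big(a\mu,\ \frac{h_{s+1}-h_s}\eta\,e_\mu,\ a\Big),
\qquad
\nabla^2R(\omega_{s,\mu})\succeq-\epsilon I .
\]
By induction $\omega_s=\omega_{s,\mu}$, and Assumption \ref{ass:pwc} holds. A fresh observation has $\mu_Z=0$ with probability at least $1/2$, and $\|\mu\|^2\ge1/(2N)$. Therefore
\begin{equation}\label{eq:gap}
r(\omega_t)-R(\omega_t)\ge a^2T\Big(\|\mu\|^2-\frac1{2N}\Big)+\frac a2\Big(\sqrt{1+h_t^2}-1\Big)\ge\frac a2(h_t-1).
\end{equation}

\paragraph{The time needed to overfit.} Constants hidden by $\lesssim$, $\gtrsim$ and $O(\cdot)$ now depend only on $L,\beta,\rho,\eta$. Put
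\[
\tau_0=N^{\nu/(1+\nu)},\qquad\tau=\min\{\tau_0,1/\epsilon\},\qquad\Lambda=\tau\log(e\tau_0/\tau).
\]
Take $N$ large and $\epsilon$ small enough that $\tau\ge\max\{1,4\eta\}$. On the interval $[\tau/(eN),\tau^{-1/\nu}]$, every term of $f(y)$ is $O(y/\tau)$. The ratio of the endpoints is $e(\tau_0/\tau)^{1+1/\nu}$, so $T^\star\gtrsim\Lambda$.

We show that the increasing sequence $h_s$ reaches $1$ within training time $O(\Lambda)$. At least $\tau/(4\eta)$ steps have $T_s\in[\tau/2,\tau]$, and $\varrho_s\gtrsim\tau/N$ at each of them. By time $2\tau$, therefore,
\begin{equation}\label{eq:seed}
h_s\gtrsim\tau\Big(\frac\tau N\Big)^{1+\nu}=\tau^{-1/\nu}\Big(\frac\tau{\tau_0}\Big)^{(1+\nu)^2/\nu}.
\end{equation}
While $h_s\le1$ we have $\varrho_s\gtrsim h_s$, and so $h_{s+1}-h_s\gtrsim h_s(\epsilon+h_s^\nu)$. Passing from a level $h\le1$ to $\min\{2h,1\}$ thus takes time $O(1/(\epsilon+h^\nu))$.

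By \eqref{eq:seed}, $O(\log(e\tau_0/\tau))$ doublings reach the level $\tau^{-1/\nu}$. Each of them takes time $O(\tau)$, because either $\epsilon=1/\tau$, or $\tau=\tau_0$ and $h\gtrsim\tau^{-1/\nu}$ already. The times of the remaining doublings are bounded by a geometric series with sum $O(\tau)$. So $h_s\ge1$ after time $O(\Lambda)=O(T^\star)$.

From then on $\varrho_s=\frac12\min\{1,a\eta\}$, and by \eqref{eq:hs} the sequence grows at least at a constant rate. Hence $h_t-1\gtrsim T$ once $T\ge CT^\star$ with $C$ large enough. Inequality \eqref{eq:gap} completes the proof. \qed

\section{Proof of the Generalisation Error Bound for Stochastic Gradient Descent}\label{app:sgd}
We prove one estimate for a perturbed random recursion and then apply it to each part of Theorem \ref{thm:sgd}. We use the following inequality \cite{RX}, which is Proposition 4.3 of \cite{HNTW} for matrices with one column. If $q\ge2$ and $X,Y$ are random vectors with $\E[Y\mid X]=0$, then
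\begin{equation}\label{eq:smooth}
\|X+Y\|_{L_q}^2\le\|X\|_{L_q}^2+(q-1)\|Y\|_{L_q}^2 .
\end{equation}

\subsection{A Stopped Recursion}
\begin{lemma}\label{lem:stop}
Let $(\Delta_s)$ be adapted to a filtration $(\mathcal F_s)$, with $\Delta_0=0$, $\|\Delta_t\|\le2LT$ and
\[
\Delta_{s+1}=\Big(I-\frac{\eta_s}b\sum_{k=1}^bM_{s,k}\Big)\Delta_s+\xi_s ,
\]
where $\eta_s\beta\le2$. Assume that $\|\xi_s\|\le d_s$ for $\mathcal F_0$-measurable variables $d_s$. Assume that, given $\mathcal F_s$, the matrices $M_{s,1},\dots,M_{s,b}$ are independent, symmetric and of norm at most $\beta$. Suppose there are numbers $\sigma_s\ge0$ and events $G_s\in\mathcal F_s$ on which
\[
\bar M_s:=\frac1b\sum_{k=1}^b\E[M_{s,k}\mid\mathcal F_s]\succeq-\big(\sigma_s+\kappa\|\Delta_s\|^\nu\big)I .
\]
Put $J=\sum_{s<t}d_s$, $g=\sum_{s<t}\eta_s\sigma_s$ and $\varrho=(\kappa T)^{-1/\nu}$. Then, for every $q\ge2$,
\[
\E\|\Delta_t\|\le e^{g+V+1}\,\E J+2LT\bigg[t\Big(\frac{e^{g+qV+1}\|J\|_{L_q}}\varrho\Big)^q+\Prob\Big(\bigcup_{s<t}G_s^c\Big)\bigg].
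\]
\end{lemma}
\begin{proof}
Let $B_s=\bigcap_{j<s}(G_j\cap\{\|\Delta_j\|\le\varrho\})$, so that $B_{s+1}\in\mathcal F_s$. On $B_{s+1}$, inequality \eqref{eq:spec} gives $\|I-\eta_s\bar M_s\|\le1+\eta_s(\sigma_s+1/T)$.

Given $\mathcal F_s$, the vector $\Delta_{s+1}-\xi_s$ equals $(I-\eta_s\bar M_s)\Delta_s$ plus $b$ independent centred vectors, each of norm at most $2\eta_s\beta\|\Delta_s\|/b$. Applying \eqref{eq:smooth} $b$ times, we find on $B_{s+1}$ that
\begin{align*}
\E\big[\|\Delta_{s+1}-\xi_s\|^q\mid\mathcal F_s\big]^{1/q}
&\le\Big(\big(1+\eta_s(\sigma_s+1/T)\big)^2+\frac{4(q-1)\eta_s^2\beta^2}b\Big)^{1/2}\|\Delta_s\|\\
&\le\exp\Big(\eta_s\sigma_s+\frac{\eta_s}T+\frac{2(q-1)\eta_s^2\beta^2}b\Big)\|\Delta_s\| .
\end{align*}
Write $w_s$ for the exponential factor and $n_s=\E[\|\Delta_s\|^q\mathbf 1_{B_s}\mid\mathcal F_0]^{1/q}$. Minkowski's inequality and $B_{s+1}\subseteq B_s$ give $n_{s+1}\le w_sn_s+d_s$. Hence
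\begin{equation}\label{eq:moment}
n_s\le e^{g+1+(q-1)V}J\qquad\text{for all }s\le t .
\end{equation}
The case $q=2$ yields $\E[\|\Delta_t\|\mathbf 1_{B_t}]\le e^{g+V+1}\E J$. Outside $B_t$ we use $\|\Delta_t\|\le2LT$. If $B_t$ fails, then either some $G_s$ fails or $B_s\cap\{\|\Delta_s\|>\varrho\}$ occurs for some $s<t$. By \eqref{eq:moment} and Markov's inequality, each of the latter events has probability at most $(e^{g+qV+1}\|J\|_{L_q}/\varrho)^q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sgd}}
\paragraph{Part (a).} There are finitely many index arrays and each has positive probability. For almost every sample, the bound in Assumption \ref{ass:pwc} therefore holds along the run generated by \emph{every} array. Fix such a sample, an index $i$, and another index $i^\circ\ne i$.

List the $bt$ draws in the order in which they are used. For $0\le m\le bt$, let $\omega^{[m]}_s$ be the run obtained by replacing $i$ with $i^\circ$ wherever it occurs among the first $m$ draws. Suppose that draw $m$ belongs to step $j$. The runs $\omega^{[m-1]}$ and $\omega^{[m]}$ coincide unless this draw equals $i$, which has probability $1/N$.

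Condition on all draws of steps $0,\dots,j$, with draw $m$ equal to $i$, and put $\Delta_s=\omega_s^{[m-1]}-\omega_s^{[m]}$. Then $\Delta_s=0$ for $s\le j$, and $\|\Delta_{j+1}\|\le d_j:=2\eta_jL/b$. After step $j$ the two runs use the same indices, which are still independent and uniform.

We apply Lemma \ref{lem:stop} with $M_{s,k}=0$ for $s\le j$, with $\xi_j=\Delta_{j+1}$, and with $d_s=0$ for $s\ne j$. For $s>j$, let $M_{s,k}$ be the Hessian of $\ell(\cdot,Z_{I_{s,k}})$ averaged over the segment between the two runs. Then $\bar M_s$ is the averaged Hessian of $R$. Both endpoints satisfy Assumption \ref{ass:pwc}, so by Lemma \ref{lem:trap} we may take $\sigma_s=\epsilon_s$ and let $G_s$ be the sure event. Here $J=d_j$, and the hypothesis of part (a) gives
\[
\Big(\frac{e^{\Gamma+qV+1}d_j}\varrho\Big)^q\le\Big(\frac{\eta_j}{e\bar\eta}\Big)^q\le\frac{\eta_j}{\bar\eta\,bt^2}.
\]
Since $T\le t\bar\eta$, the conditional mean of $\|\Delta_t\|$ is at most $(e^{\Gamma+V+1}+1)d_j\le4e^{\Gamma+V}d_j$. Summing over the draws,
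\[
\E\|\omega_t-\omega_t^{[bt]}\|\le\sum_{j<t}\frac bN\cdot4e^{\Gamma+V}\cdot\frac{2\eta_jL}b=8e^{\Gamma+V}\frac{LT}N .
\]
The same bound holds for the sample in which $Z_i$ is resampled. The run $\omega^{[bt]}$ never uses observation $i$, so it is the same for both samples. The triangle inequality and \eqref{eq:stab} complete the proof of part (a).

\paragraph{Part (b).} Put $\Delta_s=\omega_s-\omega_s^{(i)}$. Let $\mathcal F_0$ be generated by the sample, by $Z_i'$, and by the positions of the draws equal to $i$. Let $\mathcal F_s$ contain in addition the draws made before step $s$. Given $\mathcal F_0$, the other draws are independent and uniform on the remaining $N-1$ indices.

For a draw equal to $i$, set $M_{s,k}=0$ and place its contribution in $\xi_s$. For the other draws, let $M_{s,k}$ be the averaged Hessian as before. If $b_s$ draws of step $s$ equal $i$, we may take $d_s=2\eta_sLb_s/b$, and so $\E J=2LT/N$.

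Let $R^{\setminus i}$ be the mean of the other $N-1$ losses. Its Hessian is within $2\beta/N$ of the Hessians of both $R$ and $R^{(i)}$. The matrix $\bar M_s$ is $1-b_s/b$ times the averaged Hessian of $R^{\setminus i}$. By Lemma \ref{lem:trap} we may take $\sigma_s=\epsilon_s+2\beta/N$, with $G_s$ the event that both runs satisfy their eigenvalue bounds at step $s$. Then $g=\Gamma'$ and $\Prob(\bigcup_sG_s^c)\le2\zeta$.

It remains to bound $\|J\|_{L_q}$. The variable $Y=bJ/(2L\bar\eta)$ is a sum of independent $[0,1]$-valued variables and has mean $\bar y=bT/(N\bar\eta)$. Hence $\E e^{\lambda Y}\le e^{2\lambda\bar y}$ for $\lambda\in[0,1]$. Put $x=q+2\bar y$. Since $Y/x\le e^{Y/x-1}$,
\[
\E(Y/x)^q\le e^{-q}\,\E e^{qY/x}\le e^{2q\bar y/x-q}\le1 .
\]
Thus $\|J\|_{L_q}\le2L(2T/N+q\bar\eta/b)$. By the hypothesis of part (b), the first term in the bracket of Lemma \ref{lem:stop} is at most $te^{-q}\le1/N$. Therefore
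\[
\E\|\Delta_t\|\le2e^{\Gamma'+V+1}\frac{LT}N+2LT\Big(\frac1N+2\zeta\Big)\le8e^{\Gamma'+V}\frac{LT}N+4\zeta LT,
\]
and \eqref{eq:stab} gives the result. \qed

\end{document}
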